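\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ds}{\,\mathrm{d}s}

\begin{document}

\title{A short proof of two stability criteria for generalized\\
proportional fractional delayed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zitane and Torres gave two finite time stability criteria for generalized
proportional fractional systems of order $\alpha\in(0,1)$ with a constant delay:
a Mittag-Leffler criterion for homogeneous systems, and a delay-dependent
criterion for Lipschitz nonlinearities vanishing at the origin. We obtain both
from one observation, made at the point where the norm of the solution divided
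by the proposed bound is largest. The first criterion then follows by integrating
a power series, and the second from the weighted arithmetic--geometric mean
inequality for two numbers. No Gr\"onwall inequality or fixed point theorem is
used. In the first criterion the bound on the trajectories must exceed the bound
on the initial data, which is necessary for stability. Two examples compare the
resulting estimates.
\end{abstract}

% -----------------------------------------------

\section{Introduction}

Finite time stability asks whether all trajectories that start in a given ball
remain in a second given ball up to a given time. For fractional systems with
delay, the question is usually answered with a fractional Gr\"onwall inequality
\cite{Lazarevic,Phat}, with H\"older's inequality followed by the classical
Gr\"onwall inequality \cite{Tempered}, or with a fixed point theorem in a weighted
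space \cite{BenMakhlouf}.

This note concerns the generalized proportional fractional system (GPFS)
\begin{equation}
\label{system}
\begin{cases}
{}^C\!D_{0}^{\alpha,\mu}y(t)
=e^{-\lambda t}\left[Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\right], & t\in[0,T],\\
y(t)=\phi(t), & t\in[-\tau,0].
\end{cases}
\end{equation}
Here $\alpha\in(0,1)$, $\mu\in(0,1]$, $\lambda=(1-\mu)/\mu\geq0$ and $\tau,T>0$.
The $n\times n$ matrices $A$ and $B$ are constant, $\phi$ and $f$ are continuous,
and ${}^C\!D_{0}^{\alpha,\mu}$ is the derivative of Jarad, Abdeljawad and Alzabut
\cite{GPF}. We assume that, for some $L_f\geq0$,
\begin{equation}
\label{growth}
\|f(t,u,v)\|\leq L_f\left(\|u\|+\|v\|\right),
\qquad t\in[0,T],\quad u,v\in\mathbb{R}^n.
\end{equation}

Zitane and Torres \cite{ZT} studied \eqref{system} when $f(t,0,0)=0$ and $f$ is
Lipschitz in $(u,v)$ with constant $L_f$, which implies \eqref{growth}. They
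proved two criteria by separate arguments. For the homogeneous one, they pass to
the running supremum of the solution and invoke the generalized proportional
Gr\"onwall inequality of \cite{Alzabut}. For the nonlinear, delay-dependent one,
they apply the inequalities of H\"older, Jensen and Gr\"onwall in succession, as
in their earlier paper \cite{Tempered}. We know of no other proof of the latter
criterion.

We replace both arguments by a comparison with an explicit function.
\begin{description}
\item[(i)] Lemma~\ref{lem:barrier}, whose proof is a single chain of inequalities,
reduces each criterion to an inequality that no longer involves the solution.

\item[(ii)] Theorem~\ref{thm:ML} gives the homogeneous criterion
\cite[Theorem~1]{ZT}, apart from the degenerate case of two equal balls, in which
stability is impossible. The proof also removes a factor from the bound and covers
every $f$ satisfying \eqref{growth}.

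\item[(iii)] Theorem~\ref{thm:delay} gives the nonlinear criterion
\cite[Theorem~2]{ZT}, with the same constants, under \eqref{growth} alone. Besides
calculus, its proof uses only the weighted arithmetic--geometric mean inequality.
\end{description}

The ingredients are classical, and our contribution is the shorter route to these
criteria. Maximizing the quotient by a positive supersolution is a standard device
for maximum principles \cite{Protter}, closely related to Bielecki's weighted norms
\cite{Bielecki}. For comparison arguments in fractional calculus see
\cite{Lakshmikantham,Thinh}, and for the link between Gr\"onwall inequalities and
maximum principles see \cite{Amster}. Mittag-Leffler weights were applied to
fractional delay equations by Cong and Tuan \cite{Cong}. The work closest to our
proof of Theorem~\ref{thm:ML} is that of Ben Makhlouf \cite{BenMakhlouf} on Caputo
systems. He uses the same weight, with its parameter increased by some $\eta>0$ in
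order to obtain a contraction. We need no contraction and can take $\eta=0$.
Finally, the bound in Theorem~\ref{thm:delay} and the factorization of the kernel
in its proof are taken from \cite{Tempered,ZT}. This factorization, with exponents
$1+\alpha$ and $1+1/\alpha$, goes back to Medve\v{d} \cite{Medved}.

% -----------------------------------------------

\section{Preliminaries}

Vectors carry the Euclidean norm and matrices the induced norm. We write
$\|\phi\|_C=\max_{[-\tau,0]}\|\phi\|$ and
\[
a=\frac{\|A\|+L_f}{\mu^{\alpha}},\qquad b=\frac{\|B\|+L_f}{\mu^{\alpha}}.
\]
The Riemann--Liouville integral and the Mittag-Leffler function are
\[
I^{\alpha}h(t)=\frac{1}{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(s)\ds,
\qquad
E_{\alpha}(x)=\sum_{j=0}^{\infty}\frac{x^j}{\Gamma(j\alpha+1)}.
\]

\begin{definition}[See \cite{GPF}]
The Caputo generalized proportional fractional derivative of an absolutely
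continuous function $h$ is
\[
{}^C\!D_{0}^{\alpha,\mu}h(t)=\frac{1}{\mu^{1-\alpha}\Gamma(1-\alpha)}
\int_0^t e^{-\lambda(t-s)}(t-s)^{-\alpha}\left[(1-\mu)h(s)+\mu h'(s)\right]\ds.
\]
\end{definition}

Let $F_y(t)$ denote the expression in square brackets in \eqref{system}.

\begin{definition}
A \emph{mild solution} of \eqref{system} is a continuous function
$y:[-\tau,T]\to\mathbb{R}^n$ that equals $\phi$ on $[-\tau,0]$ and satisfies
\begin{equation}
\label{mild}
y(t)=e^{-\lambda t}\left(\phi(0)+\mu^{-\alpha}I^{\alpha}F_y(t)\right),
\qquad t\in[0,T].
\end{equation}
\end{definition}

\begin{remark}
This is the notion of solution used in \cite{ZT}, with the exponential factors
collected. It includes every solution of \eqref{system} that is absolutely
continuous on $[0,T]$. Indeed, for $x(t)=e^{\lambda t}y(t)$ the equation reads
$\mu^{\alpha}I^{1-\alpha}x'=F_y$, and applying $I^{\alpha}$ gives \eqref{mild}.
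Our estimates hold for every mild solution, so they require no existence or
uniqueness theorem.
\end{remark}

\begin{definition}
Let $w:[0,T]\to(0,\infty)$ be continuous. Extend it by $w=1$ on $[-\tau,0)$,
allowing a jump at $0$, and put
\[
\mathcal{S}w(t)=\frac{1}{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}
\left[a\,w(s)+b\,w(s-\tau)\right]\ds.
\]
We call $w$ a \emph{barrier} if $1+\mathcal{S}w\leq w$ on $[0,T]$, and a
\emph{strict barrier} if $1+\mathcal{S}w<w$ on $[0,T]$.
\end{definition}

\begin{lemma}
\label{lem:barrier}
Assume \eqref{growth}, let $c_1>0$, and let $y$ be a mild solution with
$\|\phi\|_C\leq c_1$. If $w$ is a barrier, then $\|y\|\leq c_1w$ on $[0,T]$.
If $w$ is a strict barrier, then $\|y\|<c_1w$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $m$ be the maximum of $\|y\|/w$ on $[0,T]$, attained at $t_*$. If $m<c_1$, we
are done. Otherwise $\|y\|\leq mw$ on the whole of $[-\tau,T]$, so \eqref{mild} and
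\eqref{growth} give
\[
m\,w(t_*)=\|y(t_*)\|\leq c_1+m\,\mathcal{S}w(t_*)\leq c_1+m\,w(t_*)-m.
\]
Hence $m\leq c_1$. For a strict barrier the last inequality of the chain is strict,
which rules out the case $m\geq c_1$.
\end{proof}

It remains to fix the notion of stability.

\begin{definition}[See \cite{ZT}]
\label{def:fts}
Let $0<c_1\leq c_2$. We call \eqref{system} \emph{finite time stable with respect
to} $\{c_1,c_2,T\}$ when every mild solution with $\|\phi\|_C\leq c_1$ satisfies
$\|y(t)\|<c_2$ for all $t\in[0,T]$.
\end{definition}

% -----------------------------------------------

\section{Finite time stability of delayed GPFSs via barriers}

Our first barrier is a Mittag-Leffler function.

\begin{theorem}
\label{thm:ML}
Assume \eqref{growth} and let $0<c_1<c_2$. System \eqref{system} is finite time
stable with respect to $\{c_1,c_2,T\}$ whenever
\begin{equation}
\label{cnd:ML}
E_{\alpha}\left((a+b)T^{\alpha}\right)<\frac{c_2}{c_1}.
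\end{equation}
In particular, this conclusion holds if $f=0$ and
\begin{equation}
\label{cnd:ZT}
\left(1+\frac{(\|A\|+\|B\|)t^{\alpha}}{\mu^{\alpha}\Gamma(\alpha+1)}\right)
E_{\alpha}\left(\frac{\|A\|+\|B\|}{\mu^{\alpha}}\,t^{\alpha}\right)
\leq\frac{c_2}{c_1},\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Take $w(t)=E_{\alpha}((a+b)t^{\alpha})$, so that $w(s-\tau)\leq w(s)$ for
$s\in[0,T]$. By Euler's beta integral, $(a+b)I^{\alpha}$ maps each term of the
nonnegative series for $w$ to the next one. Therefore
\[
\mathcal{S}w\leq(a+b)I^{\alpha}w=w-1.
\]
Lemma~\ref{lem:barrier} and \eqref{cnd:ML} now give $\|y(t)\|\leq c_1w(T)<c_2$
whenever $\|\phi\|_C\leq c_1$.

If $f=0$, take $L_f=0$. Then \eqref{cnd:ZT} at $t=T$ implies \eqref{cnd:ML}, because
either its first factor exceeds $1$, or $a+b=0$ and $w(T)=1<c_2/c_1$.
\end{proof}

\begin{remark}
The last assertion is \cite[Theorem~1]{ZT}, with two points made explicit. First,
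the assumption $f=0$ is announced just before that theorem and is used in its proof,
although the statement omits it. It cannot be dropped: for $n=\mu=1$, $A=B=0$,
$f(t,u,v)=u$ and $\phi\equiv c_1$, condition \eqref{cnd:ZT} holds for every $T$,
while $y(t)=c_1E_{\alpha}(t^{\alpha})$ is unbounded. Second, \cite{ZT} allows
$c_1=c_2$. In that case \eqref{cnd:ZT} holds only for $A=B=0$, and stability fails
at $t=0$ for any initial function with $\|\phi(0)\|=\|\phi\|_C=c_1$.
\end{remark}

For the delay-dependent criterion, the barrier is the function that appears in the
criterion itself.

\begin{theorem}
\label{thm:delay}
Assume \eqref{growth} and let $0<c_1\leq c_2$. Put $k=1+\alpha$, $r=1+1/\alpha$,
$K=3^{1/\alpha}$, $\omega=\bigl(\Gamma(\alpha^2)/k^{\alpha^2}\bigr)^{1/k}$, and
\[
\kappa=\frac{K\omega^r}{\Gamma(\alpha)^r},\qquad
\psi=\kappa\left(a^r+b^re^{-r\tau}\right),\qquad
\varphi=\kappa\,b^r\,\frac{1-e^{-r\tau}}{r}.
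\]
System \eqref{system} is finite time stable with respect to $\{c_1,c_2,T\}$ whenever
\begin{equation}
\label{cnd:delay}
w(t):=\left(\frac{Kr+(K\psi+r\varphi+\psi\varphi)\,e^{(\psi+r)t}}{r+\psi}\right)^{1/r}
\leq\frac{c_2}{c_1},\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:barrier}, it suffices to show that $w$ is a strict barrier.
The function $W=w^r$ equals $1$ on $[-\tau,0)$, and on $[0,T]$ it satisfies
$W(0)=K+\varphi$ and $W'=r(W-K)+\psi W$. Hence
\begin{equation}
\label{identity}
\kappa\int_0^te^{-rs}\left[a^rW(s)+b^rW(s-\tau)\right]\ds
\leq\varphi+\psi\int_0^te^{-rs}W(s)\ds
=e^{-rt}\left(W(t)-K\right).
\end{equation}
For the inequality, integrate the delayed term over $[0,\tau]\cup[\tau,t+\tau]$
instead of $[0,t]$. For the equality, compare derivatives and values at $0$.

Since $1/k+1/r=1$, the weighted arithmetic--geometric mean inequality reads
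\begin{equation}
\label{amgm}
X^{1/k}Y^{1/r}\leq\frac{X}{k}+\frac{Y}{r},\qquad X,Y\geq0.
\end{equation}
Let $p(x)=\omega^{-k}x^{\alpha^2-1}e^{-kx}$, a positive function with integral $1$
over $(0,\infty)$. As $K^{1/r}=3^{1/k}$, the choice $X=p(x)/3$,
$Y=\kappa e^{rx}v^r$ gives
\[
\frac{x^{\alpha-1}}{\Gamma(\alpha)}\,v\leq\frac{p(x)}{3k}+\frac{\kappa e^{rx}v^r}{r},
\qquad x>0,\quad v\geq0.
\]
Put $x=t-s$, add the cases $v=a\,w(s)/w(t)$ and $v=b\,w(s-\tau)/w(t)$, and integrate
over $0<s<t$. By \eqref{identity} and $\int_0^tp<1$, we get the first of the
inequalities
\[
\frac{\mathcal{S}w(t)}{w(t)}<\frac{2}{3k}+\frac{W(t)-K}{rW(t)},
\qquad
\frac{1}{w(t)}\leq\frac{1}{3k}+\frac{K}{rW(t)}.
\]
The second is \eqref{amgm} with $X=1/3$ and $Y=K/W(t)$. The right-hand sides add up
to $1/k+1/r=1$, so $1+\mathcal{S}w(t)<w(t)$.
\end{proof}

\begin{remark}
Since $\alpha r=k$, we have $a^r=(\|A\|+L_f)^r/\mu^k$ and
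$b^r=(\|B\|+L_f)^r/\mu^k$. Thus $\psi$, $\varphi$ and \eqref{cnd:delay} are exactly
those of \cite[Theorem~2]{ZT}, where the undefined letter $q$ in the formula for
$\varphi$ is a misprint for $r$. The final estimate in \cite{ZT} is
$\|y(t)\|\leq\|\phi\|_C\,w(t)$. The strict barrier also supplies the strict
inequality that Definition~\ref{def:fts} demands when equality occurs in
\eqref{cnd:delay}.
\end{remark}

% -----------------------------------------------

\section{Applications}

The following examples compare the bounds and play no part in the proofs. In both,
$\alpha=1/2$ and $\mu=1/4$, and we use the formula
$E_{1/2}(x)=e^{x^2}(1+\operatorname{erf}x)$.

\begin{example}
Take $f=0$, $T=1$, any $\tau>0$, and the matrices of \cite[Example~1]{ZT},
\[
A=\begin{pmatrix}0.1&0\\0&-0.2\end{pmatrix},\qquad
B=\begin{pmatrix}-0.3&0\\0&-0.2\end{pmatrix}.
\]
Then $a+b=1$ and $E_{1/2}(1)\approx5.01$, so Theorem~\ref{thm:ML} gives finite time
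stability with respect to $\{1,6,1\}$. Condition \eqref{cnd:ZT} does not detect this,
since its left-hand side is about $10.66$ at $t=1$.
\end{example}

\begin{example}
Take $n=1$, $A=0$, $B=0.95$, $f(t,u,v)=0.05(\sin u+\sin v)$, $\tau=2$ and $T=3$.
Then $a=0.1$, $b=2$, $r=3$, $K=9$ and $\kappa\approx17.35$, so that $\psi<0.4$ and
$\varphi<48$. The function in \eqref{cnd:delay} satisfies
\[
w(t)\leq(K+\varphi)^{1/3}e^{(1+\psi/3)t}<57^{1/3}e^{3.4}<120,\qquad t\in[0,3].
\]
Theorem~\ref{thm:delay} therefore gives finite time stability with respect to
$\{1,120,3\}$. By contrast, the left-hand side of \eqref{cnd:ML} exceeds
$e^{13.23}>5\cdot10^{5}$. The second criterion is thus not a special case of the
first.
\end{example}

% -----------------------------------------------

\section{Conclusion}

Under the growth condition \eqref{growth}, any continuous positive function with
$1+\mathcal{S}w\leq w$ bounds the trajectories of \eqref{system} relative to the size
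of their initial data. The two criteria of \cite{ZT} come from two choices of $w$.
A maximum on a compact interval takes the place of both the fractional and the
classical Gr\"onwall inequality, and the scalar inequality \eqref{amgm} does the work
of the separate H\"older and Jensen steps, with no loss in the constants.

% -----------------------------------------------

\end{document}
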